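\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hV}{\widehat{\mathcal V}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sinth}[2]{\sin_\Theta(#1,#2)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Beyond the Smallest Eigenvalue:\\ Instance-Optimal Rates for Shared Subspace Estimation}
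\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multitask lemma of Cai, Chakraborty and Kpotufe bounds the error in estimating a shared subspace through the smallest nonzero eigenvalue of the task covariance. We prove a multitask lemma that adapts to the whole collection of tasks. It uses sample splitting and needs no eigengap or error-mixing condition. For classification and additive-noise regression with Gaussian design, it gives an explicit per-task sample complexity for every collection, and we prove a local lower bound that matches it up to constants. This sample complexity is never of larger order than the eigenvalue bound, and it can be logarithmic in the number of tasks where that bound is polynomial. In the worst case, we remove the logarithmic gap for additive noise and obtain the minimax rate in both models for any number of tasks with at least two observations each.
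\end{abstract}

\section{Introduction}

A representation learned from related prediction problems helps on a new problem to the extent that it was learned accurately. In the standard model, all regression functions depend on the covariates through one unknown subspace $\cV$. Building on \citet{tripuraneni} and \citet{niu}, \citet{cck} recently showed that the worst-case error in estimating $\cV$ is governed by the smallest nonzero eigenvalue of the task covariance. To our knowledge, theirs are the sharpest bounds available for this problem.

An eigenvalue records the total signal in a direction. It does not record whether that signal is spread over all tasks or carried by a few, and the two cases need not be equally hard. We therefore ask:
\begin{quote}
\emph{For a given collection of tasks, how many observations per task are needed to estimate its subspace to a given accuracy?}
\end{quote}
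We answer this up to constant factors, with one estimator for all collections and all accuracies.

\subsection{Problem Formulation}\label{sec:problem}

Each of $T$ independent tasks supplies $n$ i.i.d.\ pairs $(X_{t,i},Y_{t,i})$, where $X_{t,i}$ is standard Gaussian in $\R^d$. For a link $g$, we consider two response models:
\begin{align*}
\text{classification:}\quad& Y_{t,i}\mid X_{t,i}\sim\operatorname{Ber}\bigl(g(\beta_t^\top X_{t,i})\bigr),\\
\text{additive noise:}\quad& Y_{t,i}=g(\beta_t^\top X_{t,i})+\xi_{t,i}.
\end{align*}
The $\xi_{t,i}$ are i.i.d.\ and independent of the covariates. The second model includes linear regression. The collection $\bb=(\beta_1,\dots,\beta_T)$ spans a subspace $\cV$ of known dimension $k$, and the loss is $\sinth{\hV}{\cV}=\|\Pi_{\hV}-\Pi_{\cV}\|$, the operator norm of the difference of the orthogonal projectors.

Let $\lambda_k$ be the smallest nonzero eigenvalue of $\Sigma_{\bb}=T^{-1}\sum_t\beta_t\beta_t^\top$. The rate of \citet{cck} is
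\[
\cR_\star(\lambda_k)=\left[\sqrt{\frac{d}{nT\lambda_k}}+\sqrt{\frac{d}{n^2T\lambda_k^2}}\right]\wedge1,
\]
with additional logarithmic factors in their upper bound for additive noise. To guarantee error $\eps$, it requires
\begin{equation}\label{eq:old}
n\gtrsim\frac{d/\eps^2+\sqrt{dT}/\eps}{T\lambda_k}.
\end{equation}

\begin{example}\label{ex}
Let $T$ be even and $1\le s\le T/2$. Give half of the tasks the parameter $e_1$, give $s$ others the parameter $s^{-1/2}e_2$, and set the rest to zero. The task covariance does not depend on $s$, and \eqref{eq:old} always reads $n\gtrsim d/\eps^2+\sqrt{dT}/\eps$. Our formula \eqref{eq:nstar} below is instead of order
\[
\frac d{\eps^2}+s\log\Bigl(1+\frac{\sqrt{dT}}{\eps s}\Bigr).
\]
This agrees with \eqref{eq:old} at $s=T/2$ and falls to $d/\eps^2+\log T$ at $s=1$. The latter value also applies to the motivating example of \citet{cck}, in which one parameter is $e_2$ and all others are $e_1$. For that example, at fixed accuracy, their bound allows $T\lesssim n^2/d$, while ours allows $T\le e^{cn}$.
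\end{example}

\subsection{Our Contribution}

The quantity that replaces \eqref{eq:old} is
\begin{equation}\label{eq:nstar}
n_\star(\bb,\eps):=\max_{u\in\cV,\,\|u\|=1}\ \min_{\emptyset\ne S\subseteq[T]}\
\frac{d/\eps^2+|S|\log\bigl(1+\sqrt{dT}/(\eps|S|)\bigr)}{\sum_{t\in S}\langle u,\beta_t\rangle^2}.
\end{equation}
Each direction $u$ may use its own set $S$ of tasks. Fixing $S=[T]$ and using $\log(1+x)\le x$ gives back \eqref{eq:old}. With $w_S(u):=n\sum_{t\in S}\langle u,\beta_t\rangle^2$, the corresponding rate is
\begin{equation}\label{eq:rate}
\cR(\bb,n):=\max_{u\in\cV,\,\|u\|=1}\ \min_{\emptyset\ne S\subseteq[T]}
\left[\sqrt{\frac d{w_S(u)}}+\frac{\sqrt{dT}}{|S|\,(e^{w_S(u)/|S|}-1)}\right].
\end{equation}

\paragraph{$\bullet$ An adaptive multitask lemma.}
Theorem~\ref{thm:mtl} takes independent sub-Gaussian statistics computed on four parts of each task's sample. It assumes nothing further about their error covariances. In both response models it gives risk at most $\cR(\bb,cn)$ for every collection (Theorem~\ref{thm:upper}).

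\paragraph{$\bullet$ A lower bound at each collection.}
With $n\le c\,n_\star(\bb,\eps)$, accuracy $\eps$ is impossible even if $\bb$ is known up to moving one direction and permuting the coefficients along it, with signs (Theorem~\ref{thm:lower}). The alternatives in this bound have sample complexity $O(n_\star(\bb,\eps))$ themselves, so the upper and lower bounds match on the same local class. For additive noise, the lower bound assumes either $n\ge\log T$ or that the task norms are below a fixed constant.

\paragraph{$\bullet$ Sharp worst-case rates for all sample sizes.}
A special case of our estimator needs only two singular value decompositions and attains $\cR_\star$ without logarithms. We show that $\cR_\star$ is the minimax rate in both models for all $n\ge2$ and all $T$ (Corollary~\ref{cor:minimax}).

\begin{table}[h]
\centering\small
\caption{Comparison with \citet{cck}. In both papers the lower bounds for these models assume $k\le d/2$ and, in the additive model, Gaussian noise.}
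\begin{tabularx}{\textwidth}{lXX}
\toprule
 & \citet{cck} & This paper\\
\midrule
Rate at a given $\bb$ & $\cR_\star(\lambda_k)$ & $\cR(\bb,cn)$, with a local lower bound\\
Multitask lemma & one statistic per task; gap condition and mixing term & independent replicas; no gap condition or mixing term\\
Minimax, classification & sharp if $n\gtrsim k$ and $T\lesssim de^{cn}$ & sharp for all $n\ge2$ and $T$\\
Minimax, additive noise & up to logarithms if $n\gtrsim k$ and $T\lesssim de^{c\sqrt n}$ & sharp for all $n\ge2$ and $T$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Other Related Work}

\paragraph{Shared representations.}
The two terms of $\cR_\star$ appear for matrix denoising in \citet{caizhang} and for multitask regression in \citet{niu}. Independent parts of a task's sample are used to remove bias by \citet{kong}, \citet{duchi} and \citet{niu}. We project one replica on another, as in two-stage least squares. \citet{wang} show that discarding sources can make a spectral estimator rate optimal when a suitable subpopulation is supplied. \citet{yangwu} characterize the risk for Gaussian random-effects tasks with known signal strengths. In our setting the coefficients are arbitrary, and the useful tasks are unknown and vary with the direction.

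\paragraph{Rare and weak signals.}
The numerator of \eqref{eq:nstar} has the form of the sparse detection boundary \citep{baraud,donohojin,collier}. The closest precedent for the phenomenon in Example~\ref{ex} is \citet{jinkewang}. They derive asymptotic phase diagrams for two-class clustering with sparse features, a rank-one model, and analyze screening followed by PCA. Our bounds are nonasymptotic and cover general rank and general coefficients. \citet{cailima} obtain minimax rates when the estimated subspace itself is structured; here it is unrestricted.

\paragraph{Proof techniques.}
We use code-length penalties \citep{bbm} and randomized rounding \citep{rt}. The small family of sets in Lemma~\ref{lem:round} is similar in spirit to the halfspace containers of \citet{bkms}. That a transformed response preserves the index direction goes back to \citet{liduan}. Varying one direction and hiding the signs of its coefficients is the lower-bound construction of \citet{cck}. We also hide the positions of the coefficients, and we bound Fisher information in place of $\chi^2$-divergence.

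\subsection{Organization and Notation}

\paragraph{Organization.}
Section~\ref{sec:prelim} introduces the norm behind \eqref{eq:nstar}, and Section~\ref{sec:overview} states the results. Section~\ref{sec:analysis} proves the multitask lemma. Section~\ref{sec:inst} applies it and derives the lower bounds. The appendices prove the supporting lemmas.

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We write $\sigma_k(\cdot)$ for the $k$th largest singular value and $\Pi_M$ for the projector onto the column space of $M$. For $S\subseteq[T]$, the vector $a_S$ and the matrix $M_S$ are obtained by setting the rows outside $S$ to zero. The matrix $B\in\R^{T\times d}$ has rows $\beta_t^\top$, and $G$ is a standard normal variable. A ratio with zero denominator is $+\infty$. Constants $c,C,K$ never depend on $n,T,d,k,\eps$ or $\bb$.

\section{Preliminaries}\label{sec:prelim}

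\begin{definition}[Signal strength at level $I$]
For $I>0$, $a\in\R^T$ and a matrix $A\in\R^{T\times d}$ with row space $\cV$, let
\[
\psi_I(s):=I+s\log\Bigl(1+\frac{\sqrt{IT}}s\Bigr),\quad
\|a\|_{(I)}:=\max_{S\ne\emptyset}\frac{\|a_S\|}{\sqrt{\psi_I(|S|)}},\quad
\Lambda_I(A):=\min_{u\in\cV,\,\|u\|=1}\|Au\|_{(I)}^2 .
\]
\end{definition}

Thus $n_\star(\bb,\eps)=1/\Lambda_I(B)$ for $I=d/\eps^2$. The norm $\|\cdot\|_{(I)}$ is invariant under signed permutations. The function $\psi_I(s)$ increases in $s$ and is at most $I+\sqrt{IT}$, while $\psi_I(s)/s$ decreases. In Example~\ref{ex}, the direction $e_2$ therefore gives $n_\star\ge\psi_I(s)$. Every unit $u\in\cV$ has a coordinate with square at least $1/2$, which gives $n_\star\le2\psi_I(s)$.

\begin{lemma}[Rates and sample complexities]\label{lem:equiv}
Let $n,\eps>0$ be real numbers.
\begin{enumerate}
\item[(i)] If $n\ge n_\star(\bb,\eps)$, then $\cR(\bb,n)\le2\eps$. If $\cR(\bb,n)\le\eps$, then $2n\ge n_\star(\bb,\eps)$.
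\item[(ii)] $\cR(\bb,\kappa n)\le\cR(\bb,n)/\sqrt\kappa$ for $\kappa\ge1$.
\item[(iii)] If $\max_t\|\beta_t\|\le R$, then $\cR(\bb,n)\wedge1\le\cR_\star(\lambda_k)\le e^{nR^2}\cR(\bb,n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $I=d/\eps^2$. The first term of \eqref{eq:rate} is at most $\eps$ exactly when $w_S(u)\ge I$. The second is at most $\eps$ exactly when $w_S(u)\ge\psi_I(|S|)-I$. This gives (i). Part (ii) follows from $e^{\kappa x}-1\ge\kappa(e^x-1)$. For the left inequality in (iii), take $S=[T]$ and use $e^x-1\ge x$. For the right one, let $u$ be an eigenvector for $\lambda_k$ and use $w_S(u)\le nT\lambda_k$, $w_S(u)/|S|\le nR^2$ and $e^x-1\le xe^x$.
\end{proof}

\section{Overview of Main Results}\label{sec:overview}

\subsection{General Multitask Lemma}

\paragraph{Setting.}
The task statistics are the rows of four matrices. They are normalized by a known upper bound on their noise scale.

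\begin{condition}[Independent replicas]\label{cond}
We observe $Z^{(j)}=A+E^{(j)}\in\R^{T\times d}$ for $j=1,\dots,4$. The deterministic matrix $A$ has a $k$-dimensional row space $\cV$. The $4T$ rows of $E^{(1)},\dots,E^{(4)}$ are independent, and each such row $\eta$ satisfies $\E e^{\langle v,\eta\rangle}\le e^{\|v\|^2/2}$ for all $v\in\R^d$.
\end{condition}

\paragraph{Estimator.}
Each step uses a fresh replica. Ties and choices of bases or nets are settled by fixed measurable rules.
\begin{enumerate}
\item \emph{Screening.} Let $f_1,\dots,f_r$ be an orthonormal basis of the column space of $Z^{(1)}$. For each integer $j\ge1$, put $\delta_j=e^{-2j}\sqrt{T/r}$. Let $\cS_j$ consist of the sets $\{t:|y_t|\ge1/2\}$, where $y$ ranges over the points of the lattice $\delta_j(\mathbb Zf_1+\dots+\mathbb Zf_r)$ with $\|y\|\le2\sqrt T$. (If $r=0$, these families are empty.) Set $L([T])=0$, and for every other nonempty $S$ set
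\[
L(S):=\min\Bigl\{2|S|\log\frac{eT}{|S|},\ \min_{j:\,S\in\cS_j}6dj\Bigr\}.
\]
\item \emph{Weighting.} Let $P_S$ be the projector onto the column space of $Z^{(2)}_S$.
\item \emph{Selection.} For $I\ge d$, define the seminorm
\[
p_I(v):=\max_{S\neq\emptyset}\frac{\|P_SZ^{(3)}v\|}{\sqrt{I+L(S)}},\qquad v\in\R^d.
\]
Let $\widehat I$ be the largest $I\ge d$ such that $p_I(v)\ge20\|v\|$ on some $k$-dimensional subspace. By compactness, a largest such $I$ exists if any does; if none does, return an arbitrary $k$-dimensional subspace. Take a $1/2$-net of $\{v:p_{\widehat I}(v)=1\}$ in the seminorm $p_{\widehat I}$. The volume bound allows at most $5^d$ points. For each net point keep one maximizing set $S$, and call the resulting family $\cF$.
\item \emph{Fitting.} Let $\hV$ minimize $\max_{S\in\cF}\|P_SZ^{(4)}\Pi_{\cW^\perp}\|$ over $k$-dimensional subspaces $\cW$.
\end{enumerate}
Omitting steps 1 and 3 and taking $\cF=\{[T]\}$ gives the \emph{spectral estimator} $\hV_{\rm sp}$, the top-$k$ right singular subspace of $P_{[T]}Z^{(4)}$. It uses only two replicas and is unchanged if they are rescaled.

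\begin{theorem}[Adaptive multitask lemma]\label{thm:mtl}
There is a universal constant $C_\star$ such that the following hold under Condition~\ref{cond}, for every $\tau\ge0$.
\begin{enumerate}
\item[(a)] For every $I\ge d$ with $\Lambda_I(A)\ge C_\star$, with probability at least $1-e^{-\tau}-11e^{-I}$,
\[
\sinth{\hV}{\cV}\le20\sqrt{\frac{d+\tau}I}.
\]
Consequently $\E\sinth{\hV}{\cV}\le40\sqrt{d/I}$.
\item[(b)] With probability at least $1-3e^{-\tau}$,
\[
\sinth{\hV_{\rm sp}}{\cV}\le216\left[\frac{\sqrt{d+\tau}}{\sigma_k(A)}+\frac{\sqrt{(d+\tau)T}}{\sigma_k^2(A)}\right].
\]
\end{enumerate}
\end{theorem}

Part (b) is the two-term rate of \citet{cck}, without their population gap condition and their error-mixing term. Part (a) replaces $\sigma_k(A)$ by a quantity that reflects how the signal is distributed over the tasks. Their lemma needs only one statistic per task, so it remains the applicable one when a task's sample cannot be split.

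\subsection{Instantiations of the Multitask Lemma}

For the upper bounds, assume that $g$ is continuously differentiable with bounded derivative. Assume also the alignment condition of \citet{cck} at a fixed radius $R$:
\begin{equation}\label{eq:align}
a_g:=\inf_{0\le r\le R}|\E g'(rG)|>0 .
\end{equation}
The identity, logistic and Cauchit links satisfy this for every $R$. The additive noise may have any fixed law; no moments are needed.

\begin{theorem}[Upper bound at every collection]\label{thm:upper}
In either model, let $n\ge2$. There is an estimator $\hV$ such that, for every $\bb$ of rank $k$ with $\max_t\|\beta_t\|\le R$,
\[
\E\sinth{\hV}{\cV}\le\cR(\bb,cn).
\]
In particular, its risk is at most $\eps$ whenever $n\ge C\,n_\star(\bb,\eps)$. The spectral estimator has risk at most $C\,\cR_\star(\lambda_k)$. The constants depend only on $g$, $R$ and the noise law.
\end{theorem}

The lower bounds use the same smoothness assumptions as \citet{cck}. Call the classification model \emph{regular} if $g:\R\to(0,1)$ is $C^2$ and both $g'/(g(1-g))$ and $g''/(g(1-g))$ are bounded. Call the additive model \emph{regular} if $g$ is $C^2$, $g'$ and $g''$ are bounded, and $\xi\sim N(0,\sigma^2)$ with $\sigma>0$. Put $r_0=1$ for classification and $r_0=1\wedge\sigma/(7\|g'\|_\infty)$ for additive noise.

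\begin{definition}[Local class]\label{def:local}
For a unit vector $u\in\cV$, write $\beta_t=\gamma_t+b_tu$ with $\gamma_t\in\cV_0:=\cV\cap u^\perp$. A \emph{rearrangement} of $\bb$ is a collection $\beta'_t=\gamma_t+b_t'u'$, where $b'$ is a signed permutation of $b$ and $u'$ is a unit vector orthogonal to $\cV_0$. Let $\mathcal N(\bb,\eps)$ be the set of rearrangements $\bb'$, over all $u$, that have rank $k$ and satisfy $n_\star(\bb',\eps)\le5000\,n_\star(\bb,\eps)$.
\end{definition}

The last constraint excludes alternatives that are much harder than $\bb$. It is automatic for $k=1$, where the class is the orbit of $\bb$ under rotations, sign changes and relabeling of the tasks.

\begin{theorem}[Lower bound at every collection]\label{thm:lower}
Consider a regular model. Let $\bb$ have rank $k\le d/2$ and $\max_t\|\beta_t\|\le1$. For additive noise, assume that $n\ge\log T$ or $\max_t\|\beta_t\|\le r_0$. There are a universal $\eps_0>0$ and a model constant $c>0$ such that, if $\eps\le\eps_0$ and $n\le c\,n_\star(\bb,\eps)$, then
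\[
\inf_{\hV}\ \sup_{\bb'\in\mathcal N(\bb,\eps)}\E_{\bb'}\sinth{\hV}{\operatorname{span}\bb'}\ge2\eps .
\]
\end{theorem}

All members of $\mathcal N(\bb,\eps)$ have task norms at most $\sqrt2$. If \eqref{eq:align} holds with $R=\sqrt2$, Theorem~\ref{thm:upper} gives risk at most $\eps$ on this whole class once $n\ge2\vee C\,n_\star(\bb,\eps)$. The two theorems therefore identify the local sample complexity up to constants.

For the worst case, let $\mathcal P(\lambda)$ be the class of rank-$k$ collections with $\max_t\|\beta_t\|\le1$ and $\lambda_k\ge\lambda$. It is nonempty exactly when $T\ge k$ and $\lambda\le1/k$.

\begin{corollary}[Minimax rate]\label{cor:minimax}
Consider a regular model satisfying \eqref{eq:align} with $R=1$. For all $n\ge2$, $1\le k\le d/2$, $T\ge k$ and $0<\lambda\le1/k$,
\[
\inf_{\hV}\ \sup_{\bb\in\mathcal P(\lambda)}\E\sinth{\hV}{\cV}\asymp\cR_\star(\lambda).
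\]
The constants depend only on the model, and the spectral estimator attains the rate.
\end{corollary}

\section{Analysis of the Multitask Lemma}\label{sec:analysis}

The proof produces at most $5^d$ projectors of rank at most $d$, such that every direction of $\cV$ keeps a large signal under one of them. So small a family lets through noise of order only $\sqrt d$.

\paragraph{Deterministic reduction.}

\begin{lemma}\label{lem:det}
If $\max_{S\in\cF}\|P_SAu\|\ge\kappa\|u\|$ for all $u\in\cV$, then the fitting step returns a subspace with $\sinth{\hV}{\cV}\le2\kappa^{-1}\max_{S\in\cF}\|P_SE^{(4)}\|$.
\end{lemma}

\begin{proof}
Let $\Delta=\max_{S\in\cF}\|P_SE^{(4)}\|$. The objective is at most $\Delta$ at $\cW=\cV$, hence also at $\hV$. For a unit vector $v\perp\hV$, we get $\kappa\|\Pi_{\cV}v\|\le\max_{S\in\cF}\|P_SAv\|\le2\Delta$. Since the dimensions agree, the loss is the supremum of $\|\Pi_{\cV}v\|$ over such $v$.
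\end{proof}

\paragraph{Concentration.}
Let $E$ be one of the error matrices and $P$ a projector of rank at most $m$ that is independent of $E$. Then
\begin{equation}\label{eq:conc}
\Prob\bigl(\|PE\|>5\sqrt{m+d+x}\bigr)\le e^{-x},\qquad x\ge0.
\end{equation}
Indeed, $\|PE\|\le2\max h^\top Ev$, where $h$ and $v$ range over $1/4$-nets of the unit spheres of $\operatorname{range}(P)$ and $\R^d$ \citep[Section 4.4]{vershynin}. There are at most $9^{m+d}$ pairs, and $\Prob(h^\top Ev>z)\le e^{-z^2/2}$ for each.

\paragraph{An informative set for each direction.}
The next two lemmas are proved in Appendix~\ref{app:upper}. The first says that the small families $\cS_j$ can stand in for thresholded linear functions of the data.

\begin{lemma}[Rounding]\label{lem:round}
We have $|\cS_j|\le e^{5dj}$ and $\sum_{S\ne\emptyset}e^{-L(S)}\le3$. Let $y\neq0$ be in the column space of $Z^{(1)}$ with $\|y\|^2\le T$. For every $a\in\R^T$ and $j\ge1$, some $S\in\cS_j$ satisfies
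\[
\|a_S\|^2\ge\frac1{64}\sum_{t:\,|y_t|\ge1}a_t^2,\qquad
|S|\le\#\{t:|y_t|\ge1/4\}+64Te^{-4j}.
\]
\end{lemma}

Put $Q_S(a):=\|a_S\|^4/(\|a_S\|^2+|S|)$ and $M:=360^2$.

\begin{lemma}[Screening]\label{lem:screen}
Let $I\ge d$ and $\Lambda_I(A)\ge C_\star$, with $C_\star$ a large universal constant. With probability at least $1-2e^{-I}$, for every unit $u\in\cV$ there is a nonempty $S$ with $Q_S(Au)\ge M(I+L(S))$.
\end{lemma}

The quantity $Q_S$ measures the signal that survives the weighting step.

\begin{lemma}[Weighting]\label{lem:weight}
Suppose that $\|\Pi_{A_S}E^{(2)}\|\le9\sqrt x$ and $\|E^{(2)}_S\|\le5\sqrt{|S|+2x}$ for some $x>0$. If $u$ is a unit vector and $a=Au$ has $Q_S(a)\ge324x$, then $\|P_Sa\|\ge\sqrt{Q_S(a)}/12$.
\end{lemma}

\begin{proof}
Note that $\|a_S\|^2\ge Q_S(a)\ge324x$. The vector $z=Z_S^{(2)}u$ lies in the range of $P_S$. It satisfies $\langle a,z\rangle\ge\|a_S\|^2-9\sqrt x\,\|a_S\|\ge\|a_S\|^2/2$ and $\|z\|\le6\sqrt{\|a_S\|^2+|S|}$. Now use $\|P_Sa\|\ge\langle a,z\rangle/\|z\|$.
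\end{proof}

\paragraph{Resulting bound.}

\begin{proof}[Proof of Theorem~\ref{thm:mtl}]
(a) Write $x_S=I+L(S)\ge d$. Condition on the earlier replicas and apply \eqref{eq:conc} with $x=x_S$. Since $\sum_Se^{-x_S}\le3e^{-I}$, with probability at least $1-9e^{-I}$ every nonempty $S$ satisfies
\begin{equation}\label{eq:events}
\|\Pi_{A_S}E^{(2)}\|\le9\sqrt{x_S},\qquad
\|E^{(2)}_S\|\le5\sqrt{|S|+2x_S},\qquad
\|P_SE^{(3)}\|\le9\sqrt{x_S}.
\end{equation}
Work on this event and on that of Lemma~\ref{lem:screen}. For a unit $u\in\cV$, Lemma~\ref{lem:weight} gives a set $S$ with $\|P_SAu\|\ge30\sqrt{x_S}$. Hence $p_I(u)\ge21$, so $\widehat I$ exists and $\widehat I\ge I$.

Let $\cW$ be a $k$-dimensional subspace on which $p_{\widehat I}(v)\ge20\|v\|$. Each term in the maximum defining $p_{\widehat I}$ is a seminorm bounded by $p_{\widehat I}$. By the net property, restricting that maximum to $\cF$ loses at most a factor two. So for each $v\in\cW$, some $S\in\cF$ has $\|P_SZ^{(3)}v\|\ge10(\widehat I+L(S))^{1/2}\|v\|$. By \eqref{eq:events},
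\[
\max_{S\in\cF}\|P_SA\,\Pi_{\cV}v\|\ge\sqrt I\,\|v\|\qquad(v\in\cW).
\]
Thus $\Pi_{\cV}$ is injective on $\cW$ and maps it onto $\cV$. As $\|v\|\ge\|\Pi_{\cV}v\|$, Lemma~\ref{lem:det} applies with $\kappa=\sqrt I$.

The projectors indexed by $\cF$ are independent of $E^{(4)}$. With probability at least $1-e^{-\tau}$, \eqref{eq:conc} gives
\[
\max_{S\in\cF}\|P_SE^{(4)}\|\le5\sqrt{2d+d\log5+\tau}\le10\sqrt{d+\tau}.
\]
This proves the tail bound. Integrating it bounds the risk by $20\sqrt{(d+1)/I}+11e^{-I}\le40\sqrt{d/I}$.

(b) Put $x=d+\tau$ and $Q=\sigma_k^4(A)/(\sigma_k^2(A)+T)$. It suffices to bound the loss by $216\sqrt{x/Q}$, so we may assume $Q\ge324x$. By \eqref{eq:conc}, with probability at least $1-3e^{-\tau}$, the two noise bounds in Lemma~\ref{lem:weight} hold for $S=[T]$ and $\|P_{[T]}E^{(4)}\|\le9\sqrt x$. Every unit $u\in\cV$ has $Q_{[T]}(Au)\ge Q$. Apply Lemma~\ref{lem:det} with $\kappa=\sqrt Q/12$.
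\end{proof}

\begin{remark}[Unknown rank]
Fix $I$ as in part (a), and let $\widehat k$ be the largest dimension of a subspace on which $p_I(v)\ge20\|v\|$. The proof shows that, with probability at least $1-11e^{-I}$, the space $\cV$ is such a subspace and $\Pi_{\cV}$ is injective on every such subspace. Then $\widehat k=k$. So the rank need not be known if a target accuracy is specified.
\end{remark}

\section{Instantiations of the Multitask Lemma}\label{sec:inst}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
From a block of $m$ observations of task $t$, form the statistic
\[
z_t=\frac1{2\sqrt m}\sum_{i}\phi(Y_{t,i})X_{t,i}.
\]
For classification take $\phi(y)=y$. For additive noise take $\phi(y)=\tanh(y/\kappa)$, where $\kappa$ is a constant such that
\[
\|g'\|_\infty\,\E\tanh^2\Bigl(\frac{|g(0)|+R\|g'\|_\infty|G|+|\xi|}\kappa\Bigr)\le\frac{a_g}2 .
\]
Here $\xi$ is independent of $G$, and $\kappa$ exists by dominated convergence.

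\emph{Noise.} Let $U=\phi(Y)\langle v,X\rangle/2$. Since $|\phi(Y)|\le1$, symmetrization gives
\[
\E e^{U-\E U}\le\E\cosh(2U)\le\E\cosh\langle v,X\rangle=e^{\|v\|^2/2}.
\]
By independence, $z_t-\E z_t$ satisfies the bound in Condition~\ref{cond}.

\emph{Signal.} Let $\bar g(\eta)$ be the mean of $\phi(Y)$ when the index $\beta_t^\top X$ equals $\eta$. Stein's identity gives $\E z_t=\frac12\sqrt m\,\alpha_t\beta_t$ with $\alpha_t=\E\bar g'(\|\beta_t\|G)$. For classification, $\bar g=g$ and $|\alpha_t|\ge a_g$. For additive noise,
\[
\kappa\,\bar g'(\eta)=g'(\eta)\bigl[1-\E\tanh^2\bigl((g(\eta)+\xi)/\kappa\bigr)\bigr],
\]
so $|\alpha_t|\ge a_g/(2\kappa)$. If $m\ge n/8$, the mean matrix $A$ therefore has row space $\cV$, and $(Au)_t^2\ge c_0n\langle u,\beta_t\rangle^2$ for all $u$ and $t$, with $c_0>0$ a model constant.

\emph{Conclusion.} Two blocks of size $\lfloor n/2\rfloor$ give $\sigma_k^2(A)\ge c_0nT\lambda_k$. Integrating Theorem~\ref{thm:mtl}(b) proves the claim for $\hV_{\rm sp}$. For $n\in\{2,3\}$, parts (ii) and (iii) of Lemma~\ref{lem:equiv} show that this estimator also has risk at most $\cR(\bb,cn)$.

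For $n\ge4$, use four blocks of size $\lfloor n/4\rfloor$. Put $c_1=c_0/(2C_\star)$ and $\eps=\cR(\bb,c_1n)$. If $\eps\le1$, Lemma~\ref{lem:equiv}(i) gives $\Lambda_{d/\eps^2}(A)\ge c_0n/n_\star(\bb,\eps)\ge C_\star$, so the risk is at most $40\eps$. This bound is trivial if $\eps>1$. Lemma~\ref{lem:equiv}(ii) absorbs the factor $40$ into $c$. The statement about $n_\star$ follows from parts (i) and (ii).
\end{proof}

\begin{remark}[Other sampling schemes]
The verification treats each task separately. It therefore allows task-dependent links and noise laws with uniform constants. It also allows unequal sample sizes $n_t\ge4$, with $w_S(u)=\sum_{t\in S}n_t\langle u,\beta_t\rangle^2$ in \eqref{eq:rate}. For fixed-design linear regression with independent centered noise of variance proxy $\sigma^2$, suppose that each block has a Gram matrix with smallest eigenvalue at least $\kappa n$. The blockwise least-squares estimates, multiplied by $\sqrt{\kappa n}/\sigma$, then satisfy Condition~\ref{cond}. The same upper bounds follow without whitening.
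\end{remark}

\subsection{Lower Bounds}

Throughout, the model is regular. Let $\ell(y,\eta)$ be the log-density of the response at index $\eta$, and let primes on $\ell$ denote derivatives in $\eta$.

\paragraph{Reduction to Fisher information.}
Fix a $(k-1)$-dimensional space $\cV_0$ and vectors $\gamma_t\in\cV_0$. Let $b'\in[-1,1]^T$ be a random vector with finite support. For a unit vector $u'\perp\cV_0$, generate the data from $\beta_t'=\gamma_t+b'_tu'$. Define $V\in\R^{Tn}$ and $\cI$ by
\[
V_{t,i}:=b'_t\,\ell'(Y_{t,i},X_{t,i}^\top\beta'_t),\qquad
\cI:=\E\bigl\|\E[V\mid\text{data}]\bigr\|^2 .
\]
By rotational invariance, $\cI$ does not depend on $u'$. It is the Fisher information for rotating $u'$. The next three lemmas are proved in Appendix~\ref{app:lower}.

\begin{lemma}[Reduction]\label{lem:assouad}
If $\Prob(b'\in\mathcal A)\ge7/8$, then
\[
\inf_{\hV}\ \sup_{u',\ b'\in\mathcal A}\E_{\bb'}\sinth{\hV}{\cV_0\oplus\R u'}
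\ge\frac1{16}\min\Bigl\{\frac12,\ \frac1\pi\sqrt{\frac{d-k}{\cI}}\Bigr\}.
\]
\end{lemma}

To \emph{shuffle} a vector on $\cT\subseteq[T]$ means to apply a uniformly random signed permutation to its entries in $\cT$, leaving the others fixed.

\begin{lemma}[Information bounds]\label{lem:info}
The following hold with a model constant $K$.
\begin{enumerate}
\item[(a)] A task with deterministic coefficient $b_t$ has $\E\sum_iV_{t,i}^2\le Knb_t^2$.
\item[(b)] Suppose that a group of tasks with $m$ observations in total has the common coefficient $\zeta b$, where $\zeta$ is a uniform sign independent of all other coefficients. The corresponding block $\bar V$ of $\E[V\mid\text{data}]$ satisfies $(\E\|\bar V\|^4)^{1/4}\le Kmb^2$.
\item[(c)] Let $b'$ be $b\in[-1,1]^T$ shuffled on $\cT$. Suppose that $nb_t^2\le r_0^2$ on a nonempty set $\cT_0\subseteq\cT$, and that $\max_t|b_t|\le r_0$ or $n\ge\log T$. Then
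\[
\sqrt{\cI}\le K\sqrt n\,\|b_{\cT^c}\|+\frac K{\sqrt{|\cT_0|}}\sum_{t\in\cT}\bigl(e^{Knb_t^2}-1\bigr).
\]
\end{enumerate}
\end{lemma}

\paragraph{Choice of the shuffle.}
We leave the largest coefficients in place and shuffle the rest. Part (ii) below keeps the result inside the local class. Distances in it are measured in $\|\cdot\|_{(I)}$.

\begin{lemma}[Shuffling]\label{lem:shuffle}
There is a universal $C_1$ with the following property. Let $I\ge C_1k$, $T>64I$ and $\|x\|_{(I)}=1$. There are sets $\cT_0\subseteq\cT\subseteq[T]$ such that:
\begin{enumerate}
\item[(i)] $\|x_{\cT^c}\|^2\le2I$, $|\cT_0|\ge T/2$, $x_t^2\le2$ on $\cT_0$, and $\sum_{t\in\cT}(e^{\mu x_t^2}-1)\le16\mu\sqrt{IT}$ for $0\le\mu\le1/4$.
\item[(ii)] Let $x'$ be $x$ shuffled on $\cT$. If $F\subseteq\R^T$ is a subspace of dimension less than $k$ with $\operatorname{dist}(x,F)\ge1$, then $\operatorname{dist}(x',F)\ge1/32$ with probability at least $7/8$.
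\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\eps_0=\min\{1/64,C_1^{-1/2}\}$, and put $I=d/\eps^2$ and $\nu=n_\star(\bb,\eps)$. Let $u$ attain the maximum in \eqref{eq:nstar}, and let $\gamma_t$, $b$ and $\cV_0$ be as in Definition~\ref{def:local}. With $x=\sqrt\nu\,b$,
\begin{equation}\label{eq:normalized}
\|x\|_{(I)}=1,\qquad nb_t^2\le cx_t^2,\qquad \sqrt\nu\,\|Bv\|_{(I)}\ge\|v\|\quad(v\in\cV).
\end{equation}
We construct $b'$ such that $\cI\le K'cI$ for a model constant $K'$, and such that with probability at least $7/8$ we have $\bb'\in\mathcal N(\bb,\eps)$ for all $u'$. Since $d-k\ge d/2$, Lemma~\ref{lem:assouad} then gives the lower bound $2\eps$ for small $c$.

If $T\le64I$, take $b'=b$, which leaves $n_\star$ unchanged. Here $\|x\|^2\le\psi_I(T)\le9I$, so Lemma~\ref{lem:info}(a) gives $\cI\le9KcI$.

If $T>64I$, shuffle $b$ on the set $\cT$ of Lemma~\ref{lem:shuffle}, and write $x'=\sqrt\nu\,b'$. Choose $c$ with $2c\le r_0^2$ and $Kc\le1/4$. Lemmas~\ref{lem:info}(c) and~\ref{lem:shuffle}(i) give
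\[
\sqrt{\cI}\le K\sqrt{2cI}+K\sqrt{2/T}\cdot16Kc\sqrt{IT}\le\sqrt{K'cI}.
\]
Let $F=B\cV_0$. Since $\|u-v_0\|\ge1$ for $v_0\in\cV_0$, \eqref{eq:normalized} gives $\operatorname{dist}(x,F)\ge1$. With probability at least $7/8$ we thus have $\operatorname{dist}(x',F)\ge1/32$. On this event, take $v=v_0+\alpha u'$ with $v_0\in\cV_0$, and put
\[
N=\sqrt\nu\,\|B'v\|_{(I)}=\|\sqrt\nu\,Bv_0+\alpha x'\|_{(I)} .
\]
Then $N\ge|\alpha|/32$ and $N\ge\|v_0\|-|\alpha|$, so $\|v\|\le65N$. Hence $\bb'$ spans $\cV_0\oplus\R u'$ and $n_\star(\bb',\eps)\le65^2\nu\le5000\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound is in Theorem~\ref{thm:upper}. For the lower bound, write $\rho_1=\sqrt{d/(nT\lambda)}$ and $\rho_2=\rho_1^2\sqrt{T/d}$ for the two terms of $\cR_\star(\lambda)$. We use the standard fact that for all $m\ge j$ there are $m$ vectors of equal norm in $\R^j$ whose outer products sum to the identity.

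First choose $\bb$ with $\Sigma_{\bb}=\lambda\Pi_{\cV}$ and $\|\beta_t\|^2=k\lambda\le1$. Decompose it along any unit $u\in\cV$ and take $b'=b$. Every resulting $\bb'$ lies in $\mathcal P(\lambda)$, and $\cI\le KnT\lambda$. Lemma~\ref{lem:assouad} gives the lower bound $c(\rho_1\wedge1)$. This suffices if $T\le d$ or $\rho_1\ge1$.

Otherwise $T>2k$ and $nT\lambda>k$. Write $T=2m+o$ with $o\in\{0,1\}$. Choose $\gamma_1,\dots,\gamma_m\in\cV_0$ of equal norm with $2\sum_j\gamma_j\gamma_j^\top=T\lambda\Pi_{\cV_0}$, and put $b^2=\lambda(T-ok)/(T-o)\le\lambda$. Give the $j$th pair of tasks the parameters
\[
\gamma_j+\zeta_jbu'\qquad\text{and}\qquad-\gamma_j+\zeta_jbu',
\]
where the $\zeta_j$ are independent uniform signs. If $o=1$, give the last task the parameter $\sqrt{k\lambda}\,u'$. Every parameter has squared norm $k\lambda$. The cross terms cancel within pairs, so the task covariance is exactly $\lambda\Pi_{\cV_0\oplus\R u'}$. All these collections therefore lie in $\mathcal P(\lambda)$. Parts (a) and (b) of Lemma~\ref{lem:info} give $\cI\lesssim Tn^2\lambda^2+nk\lambda\le2Tn^2\lambda^2$. Lemma~\ref{lem:assouad} now gives the lower bound $c(\rho_2\wedge1)$.
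\end{proof}

\section{Discussion}

The smallest eigenvalue of the task covariance determines the worst-case rate for every $n\ge2$ and every $T$. The difficulty of a particular collection is determined by $\Lambda_I(B)$, the same minimum taken in the norm $\|\cdot\|_{(I)}$. The gain is largest when a weak direction is carried by few tasks.

Three limitations remain. First, the adaptive estimator searches over subsets and takes exponential time; for the spectral estimator we prove only the rate $\cR_\star$. We do not know which part of the improvement is achievable in polynomial time. Second, the local lower bound does not cover additive noise when both $n<\log T$ and $\max_t\|\beta_t\|>r_0$. Third, the local bounds match up to a constant factor in $n$. Because \eqref{eq:rate} can depend exponentially on $n$, matching the risk up to constants at a fixed $n$ would require sharp constants in the exponent.

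\appendix

\section{Proofs for Section~\ref{sec:analysis}: Multitask Lemma}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:round}}

\paragraph{Counting.}
The lattice points correspond to vectors $m\in\mathbb Z^r$ with $\|m\|\le2e^{2j}\sqrt r$. The unit cubes centered at them lie in a ball of radius $(2e^{2j}+\frac12)\sqrt r$. This ball has volume at most $[\sqrt{2\pi e}\,(2e^{2j}+\frac12)]^r\le e^{5dj}$. Using $\binom Ts\le(eT/s)^s$, we get
\[
\sum_{S\ne\emptyset}e^{-L(S)}\le1+\sum_{s\ge1}e^{-s}+\sum_{j\ge1}e^{-dj}\le3 .
\]

\paragraph{Rounding.}
Independently for each $i$, round $\langle y,f_i\rangle/\delta_j$ at random to an adjacent integer without bias, and then add an independent uniform sign. Call the result $m_i$, and let $y'=\delta_j\sum_im_if_i$. The errors $\Delta_i=m_i-\langle y,f_i\rangle/\delta_j$ are centered, with $|\Delta_i|\le2$ and $\E\Delta_i^2\ge1$.

We always have $\|y'-y\|\le2e^{-2j}\sqrt T$. Hence $\|y'\|\le2\sqrt T$, and $S=\{t:|y'_t|\ge1/2\}$ belongs to $\cS_j$. Also, at most $64Te^{-4j}$ coordinates have $|y_t'-y_t|\ge1/4$, which gives the bound on $|S|$.

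Since $\E\Delta_i^4\le4(\E\Delta_i^2)^2$, every linear combination $U$ of the $\Delta_i$ has $\E U^4\le4(\E U^2)^2$. Taking $U=y_t'-y_t$ gives
\[
\E(y_t')^4\le8\bigl(y_t^4+4(\E U^2)^2\bigr)\le32\bigl(\E(y_t')^2\bigr)^2 .
\]
If $|y_t|\ge1$, then $\E(y'_t)^2\ge1$, and the Paley--Zygmund inequality gives $\Prob(t\in S)\ge(3/4)^2/32\ge1/64$. The required bound on $\|a_S\|^2$ holds in expectation, and hence for some outcome. \qed

\subsection{Proof of Lemma~\ref{lem:screen}}

Write $C=C_\star$, $E=E^{(1)}$ and $D=\sqrt{IT}$. Each requirement on $C$ below is a universal lower bound.

\paragraph{Two noise events.}
Apply \eqref{eq:conc} with $x=I+2|S|\log(eT/|S|)$ and take a union bound. With probability at least $1-e^{-I}$,
\begin{equation}\label{eq:all}
\|E_S\|^2\le75\bigl(I+|S|\log(eT/|S|)\bigr)\qquad\text{for all nonempty }S.
\end{equation}
The second event is needed only if $T\ge I$. Call $\{t:|(Av)_t|\ge1\}$, for $v\in\R^d$, a \emph{level set}. It is determined by the intersection of a halfspace with the rows of $A$ and their negatives. Halfspaces have VC dimension $d+1$, so by Sauer's lemma there are at most $(2eT/(d+1))^{d+1}\le(eT/I)^{2I}$ level sets. This family is deterministic. With probability at least $1-e^{-I}$, therefore,
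\begin{equation}\label{eq:level}
\|E_U\|^2\le100\bigl(|U|+I\log(eT/I)\bigr)\qquad\text{for all level sets }U.
\end{equation}

Work on these events. Fix a unit $u\in\cV$ and put $a=Au$. It suffices to find $S$ with
\begin{equation}\label{eq:goal}
\min\bigl\{\|a_S\|^2,\ \|a_S\|^4/|S|\bigr\}\ge2M(I+L(S)).
\end{equation}

\paragraph{Case 1: large total signal.}
If $\|a\|^2\ge2M(I+D)$, then $S=[T]$ satisfies \eqref{eq:goal}.

From now on assume $\|a\|^2<2M(I+D)$. By hypothesis there is a set $S_0$, of size $s$, with $\|a_{S_0}\|^2\ge C\psi_I(s)$. Define $\mu$ by $\|a_{S_0}\|^2=C\mu s$, so that $\mu s\ge I$ and $e^\mu-1\ge D/s$. Take $C>8M$. Then $CI<2M(I+D)$ forces
\[
I\le D\le T,\qquad\|a\|^2\le4MD .
\]
If $\mu<1$, then $D/s\le2\mu$ and $\|a\|^2\ge CD/2$, a contradiction. Thus $\mu\ge1$. Put
\[
\rho=\sqrt{C\mu/2},\qquad U=\{t:|a_t|\ge\rho\},\qquad w=\|a_U\|^2 .
\]
The coordinates in $S_0\setminus U$ carry at most half of $\|a_{S_0}\|^2$, so $w\ge C\mu s/2$. Together with $w\ge\rho^2|U|$, this gives
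\begin{equation}\label{eq:w}
w\ge\frac C2\max\bigl\{I,\ De^{-\mu},\ \mu|U|\bigr\}.
\end{equation}

\paragraph{Case 2: $e^{6\mu}\ge T/I$.}
Since $z\log(eI/z)\le I$ for all $z>0$, we have $|U|\log(eT/|U|)\le6\mu|U|+I$. By \eqref{eq:w}, $I+L(U)\le3I+12\mu|U|\le30w/C$ and $|U|\le w$. So $S=U$ satisfies \eqref{eq:goal} if $C\ge60M$.

\paragraph{Case 3: $e^{6\mu}<T/I$.}
Let $N=\lceil Te^{-3\mu}\rceil$. Then $I\le D\le N\le2Te^{-3\mu}\le T$. Moreover $De^{-\mu}\ge I(T/I)^{1/3}$, so \eqref{eq:w} gives
\begin{equation}\label{eq:w2}
w\ge CI\mu,\qquad w\ge\frac C6\,I\log(eT/I).
\end{equation}
Put $\eta=Eu$ and $y=2Z^{(1)}u/\rho=2(a+\eta)/\rho$. For large $C$, this vector has three properties.
\begin{enumerate}
\item By \eqref{eq:all} with $S=[T]$, we have $\|y\|^2\le8(4M+150)T/\rho^2\le T$.
\item By \eqref{eq:level}, \eqref{eq:w} and \eqref{eq:w2}, we have $\|\eta_U\|^2\le800w/C\le w/8$. If $t\in U$ and $|y_t|<1$, then $a_t^2\le4\eta_t^2$. Hence $\sum_{t:|y_t|\ge1}a_t^2\ge w/2$.
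\item At most $2N$ coordinates have $|y_t|\ge1/4$. Indeed, each such coordinate has $|a_t|\ge\rho/16$ or $|\eta_t|\ge\rho/16$. The first holds for at most $1024MD/\rho^2\le N$ coordinates. If the second held for $N$ coordinates, \eqref{eq:all} would give $N\rho^2/256\le75(I+N(1+3\mu))\le375N\mu$, which is false for large $C$.
\end{enumerate}
Apply Lemma~\ref{lem:round} with $j=\lceil\mu\rceil\le2\mu$. It gives a set $S$ with
\[
\|a_S\|^2\ge w/128,\qquad|S|\le68Te^{-3\mu},\qquad I+L(S)\le13I\mu .
\]
By \eqref{eq:w2} and \eqref{eq:w},
\[
\|a_S\|^2\ge\frac{CI\mu}{128},\qquad
\frac{\|a_S\|^4}{|S|}\ge\frac{C^2D^2e^{-2\mu}}{256^2\cdot68\,Te^{-3\mu}}=\frac{C^2Ie^{\mu}}{256^2\cdot68}.
\]
Since $e^\mu\ge\mu$, \eqref{eq:goal} holds for large $C$. \qed

\section{Lower-Bound Proofs}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:assouad}}

Let $u_s$ be a unit-speed great circle in $\cV_0^\perp$. Let $p_s$ be the density of the data for $u'=u_s$, averaged over $b'$. It is positive and continuously differentiable in $s$, with
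\[
\partial_s\log p_s=\sum_{t,i}\langle\dot u_s,X_{t,i}\rangle\,\E_s[V_{t,i}\mid\text{data}].
\]
The conditional expectations depend only on the responses and on the projections of the covariates onto $\cV_0\oplus\R u_s$. Under $p_s$, the variables $\langle\dot u_s,X_{t,i}\rangle$ are i.i.d.\ standard normal and independent of these. Hence $\E_s(\partial_s\log p_s)^2=\cI$, and
\begin{equation}\label{eq:tv}
\operatorname{TV}(p_0,p_\vartheta)\le\frac12\int_0^\vartheta\E_s|\partial_s\log p_s|\,ds\le\frac{\vartheta\sqrt{\cI}}2 .
\end{equation}

Put $q=d-k$ and $\delta=\min\{1/2,\pi^{-1}\sqrt{q/\cI}\}$. Let $f_0,\dots,f_q$ be an orthonormal basis of $\cV_0^\perp$. For $\omega\in\{\pm1\}^q$, set
\[
u_\omega=\sqrt{1-\delta^2}\,f_0+\frac\delta{\sqrt q}\sum_{j=1}^q\omega_jf_j,\qquad\cV_\omega=\cV_0\oplus\R u_\omega .
\]
Neighboring vertices give vectors at angle at most $\pi\delta/\sqrt q$. By \eqref{eq:tv}, their data laws are within total variation $1/2$. Let $H\in[0,1]$ be the Hamming distance divided by $q$, and draw $\omega$ uniformly, independently of $b'$. Each coordinate of any estimator $\widehat\omega$ is then wrong with probability at least $(1-1/2)/2$, as in Assouad's lemma \citep[Chapter 2]{tsybakov}. So $\E H(\widehat\omega,\omega)\ge1/4$, and
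\[
\E\bigl[H(\widehat\omega,\omega)\mathbf 1\{b'\in\mathcal A\}\bigr]\ge1/8 .
\]
With $H=H(\omega,\omega')$ we have $\sinth{\cV_\omega}{\cV_{\omega'}}^2=1-(1-2\delta^2H)^2\ge\delta^2H^2$. If $\cV_{\widehat\omega}$ is a nearest candidate to $\hV$, it follows that $\sinth{\hV}{\cV_\omega}\ge\delta H(\widehat\omega,\omega)/2$. The risk is therefore at least $\delta/16$ for some $\omega$ and some $b'\in\mathcal A$. \qed

\subsection{Proof of Lemma~\ref{lem:info}}

\paragraph{One observation.}
Condition on the baselines $\eta=\gamma_t^\top X_{t,i}$, which are independent of the variables $G=\langle u',X_{t,i}\rangle$. All bounds below are uniform in $\eta$. Suppose that $Y$ is generated at index $\eta+b_0G$ with $|b_0|\le1$. We need two facts. First,
\begin{equation}\label{eq:envelope}
W:=\sup_{|s|\le1}\bigl(|\ell'|+|\ell''|\bigr)(Y,\eta+sG)\quad\text{satisfies}\quad\E W^{16}\le K .
\end{equation}
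Second, if $|b_0|,|b_1|,|b_2|\le b\le r_0$, then
\begin{equation}\label{eq:ratio}
\Delta:=\ell(Y,\eta+b_1G)-\ell(Y,\eta+b_2G)\quad\text{satisfies}\quad\E e^{2\Delta}\le e^{Kb^2}.
\end{equation}

For classification, $\ell'$ and $\ell''$ are bounded. This gives \eqref{eq:envelope} and $|\Delta|\le Kb|G|$. The score has mean zero at the true index, so a Taylor expansion gives $|\E[\Delta\mid G]|\le Kb^2G^2$. Now \eqref{eq:ratio} follows from $e^{2\Delta}\le1+2\Delta+2\Delta^2e^{2|\Delta|}$.

For additive noise, $\ell'=g'(y-g)/\sigma^2$ and $\ell''=(g''(y-g)-(g')^2)/\sigma^2$. Hence $W\le K(1+|G|+|\xi|)$. With $h_j=g(\eta+b_jG)-g(\eta+b_0G)$, the Gaussian moment generating function gives
\[
\E[e^{2\Delta}\mid G]=\exp\Bigl(\frac{2(h_1-h_2)^2+h_2^2-h_1^2}{\sigma^2}\Bigr)\le e^{zG^2},\qquad
z=\frac{12\|g'\|_\infty^2b^2}{\sigma^2}\le\frac14 .
\]
Since $\E e^{zG^2}=(1-2z)^{-1/2}\le e^{2z}$, this proves \eqref{eq:ratio}.

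Part (a) is immediate from \eqref{eq:envelope}.

\paragraph{Part (b): a hidden sign.}
We may take $b\ge0$. Index the group's observations by $i\le m$, and write $\ell_{i,\pm}$ and $\ell'_{i,\pm}$ for the values at $(Y_i,\eta_i\pm bG_i)$. With $\Delta=\sum_i(\ell_{i,+}-\ell_{i,-})$, the posterior probabilities of $\zeta=\pm1$ are $(1\pm\tanh(\Delta/2))/2$. Therefore
\[
\bar V_i=\frac b2(\ell'_{i,+}-\ell'_{i,-})+\frac b2\tanh(\Delta/2)\,(\ell'_{i,+}+\ell'_{i,-}),
\]
and
\begin{equation}\label{eq:Vbar}
\|\bar V\|\le b^2\Bigl(\sum_iG_i^2W_i^2\Bigr)^{1/2}+b\,|\tanh(\Delta/2)|\Bigl(\sum_iW_i^2\Bigr)^{1/2}.
\end{equation}
Expanding at the true index shows that $\Delta$ differs from $2b\sum_iG_i\ell'_{i,\zeta}$ by at most $2b^2\sum_iG_i^2W_i$. Given $\zeta$, the variables $G_i\ell'_{i,\zeta}$ are independent and centered. The Marcinkiewicz--Zygmund inequality and \eqref{eq:envelope} give $\|\Delta\|_{L^8}\le K(b\sqrt m+b^2m)$. Since $|\tanh z|\le1\wedge|z|$, we get $\|\tanh(\Delta/2)\|_{L^8}\le Kb\sqrt m$. Both square roots in \eqref{eq:Vbar} have $L^8$ norm at most $K\sqrt m$. H\"older's inequality completes the proof of (b).

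\paragraph{Part (c): a hidden position.}
Realize the shuffle by giving the coefficient $\zeta_rb_r$ to task $\pi(r)$, for $r\in\cT$. Here $\pi$ is a uniform permutation of $\cT$ and the $\zeta_r$ are independent uniform signs. Write $V=V^{\rm fix}+\sum_{r\in\cT}V^r$, where $V^{\rm fix}$ keeps the entries of the tasks outside $\cT$ and $V^r$ keeps those of task $\pi(r)$. We claim that
\begin{equation}\label{eq:one}
\E\bigl\|\E[V^r\mid\text{data}]\bigr\|^2\le\frac{K(nb_r^2)^2e^{Knb_r^2}}{|\cT_0|}.
\end{equation}
Part (c) follows from this by Minkowski's inequality, part (a), and $ze^{Kz}\le e^{(K+1)z}-1$.

Fix $r$ and write $\pi=\pi_0\circ(r\ J)$, where $(r\ J)$ exchanges $r$ and $J$. Here $\pi_0$ is a uniform permutation of $\cT$, and $J$ is uniform on $\cT_0$ and independent of $\pi_0$. Then $\pi$ is uniform and $\pi(r)=\pi_0(J)$. Let $\mathcal G$ be generated by the data, $\pi_0$, and all signs except $\zeta_r$. Put
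\[
q_j=\Prob(J=j\mid\mathcal G),\qquad\bar V^j=\E[V^r\mid\mathcal G,J=j].
\]
The vector $\bar V^j$ is supported on task $\pi_0(j)$, so these vectors are orthogonal. By Jensen's inequality, the left side of \eqref{eq:one} is at most
\[
\E\bigl\|\E[V^r\mid\mathcal G]\bigr\|^2=\E\sum_jq_j^2\|\bar V^j\|^2
=\E\bigl[q_J\|\bar V^J\|^2\bigr]\le\|q_J\|_{L^2}\bigl(\E\|\bar V^J\|^4\bigr)^{1/2}.
\]
Given $\pi_0$, $J$ and the other signs, part (b) applies to task $\pi_0(J)$. It bounds the last factor by $K(nb_r^2)^2$. It remains to show that $\|q_J\|_{L^2}\le Ke^{Knb_r^2}/|\cT_0|$.

If $|b_r|>r_0$, then $n\ge\log T$ by hypothesis, and $q_J\le1\le e^{nb_r^2/r_0^2}/T$. Now suppose that $|b_r|\le r_0$. Let $\mathcal L_{j,\zeta}$ be the likelihood of the data when $(J,\zeta_r)=(j,\zeta)$, given $\pi_0$ and the other signs. The inequality between arithmetic and harmonic means gives
\[
q_J\le\sum_{\zeta=\pm1}\frac{\mathcal L_{J,\zeta}}{\sum_{j}\mathcal L_{j,\zeta}}
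\le\frac1{|\cT_0|^2}\sum_{\zeta=\pm1}\sum_{j\in\cT_0}\frac{\mathcal L_{J,\zeta}}{\mathcal L_{j,\zeta}} .
\]
Each ratio involves only the tasks $\pi_0(r)$, $\pi_0(J)$ and $\pi_0(j)$. On these tasks, the true coefficients and those in the two likelihoods all belong to $\{\pm b_r,\pm b_J,\pm b_j\}$. Their squares are at most $b_r^2\vee(r_0^2/n)\le r_0^2$. Given all latent variables, the ratio is a product of at most $3n$ independent factors to which \eqref{eq:ratio} applies. Its $L^2$ norm is thus at most $Ke^{Knb_r^2}$. Summing the $2|\cT_0|$ terms proves \eqref{eq:one}. \qed

\subsection{Proof of Lemma~\ref{lem:shuffle}}

\paragraph{Part (i).}
Order the coordinates so that $|x_1|\ge\dots\ge|x_T|$. Put $D=\sqrt{IT}$, so that $8I<D<T/8$. Let $s_0\ge0$ be the largest integer with $\psi_I(s_0)\le2I$, where $\psi_I(0):=I$. Since $\psi_I(I)>2I$, we have $s_0<I$. Take
\[
\cT=\{t\in[T]:t>s_0\},\qquad\cT_0=\{t\in[T]:t>D\}.
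\]
Then $\|x_{\cT^c}\|^2\le2I$ and $|\cT_0|\ge T/2$. For $t\in\cT$ we have $x_t^2\le\psi_I(t)/t\le2\log(1+D/t)$. In particular, $x_t^2\le2$ on $\cT_0$. Let $\Phi(\mu)=\sum_{t\in\cT}(e^{\mu x_t^2}-1)$. Then
\[
\Phi(1/4)\le\sum_{t\le D}\sqrt{D/t}+\sum_{t>D}x_t^2\le2D+\psi_I(T)\le4D .
\]
Convexity gives $\Phi(\mu)\le16\mu D$ for $0\le\mu\le1/4$.

\paragraph{Part (ii).}
If $\|x_{\cT}\|_{(I)}\le1/4$, then $\|x'-x\|_{(I)}\le1/2$ always, and the claim follows. Otherwise some nonempty $S\subseteq\cT$ has $\|x_S\|^2\ge\psi_I(|S|)/16$. The event $\|x'-x\|_{(I)}\le1/8$ then implies $\|(x'-x)_S\|\le\|x_S\|/2$, and hence $\langle x',x_S\rangle\ge\|x_S\|^2/2\ge I/32$.

A uniformly permuted vector is negatively associated. In particular, the mean of a product of nonnegative increasing functions of distinct coordinates is at most the product of the means \citep{jdp}. Average over the signs, and apply this fact to $(|x'_t|)_{t\in\cT}$. For $0\le\mu\le1/4$,
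\[
\E e^{\mu\langle x',x_S\rangle}
\le\prod_{t\in S}\frac1{|\cT|}\sum_{r\in\cT}\cosh(\mu x_tx_r)
\le\exp\Bigl(\frac{\Phi(\mu)^2}{|\cT|}\Bigr)\le e^{512\mu^2I}.
\]
The middle step uses $\cosh(\mu ab)-1\le(e^{\mu a^2}-1)(e^{\mu b^2}-1)$, which follows from the power series and $(2j)!\ge(j!)^2$. Markov's inequality with $\mu=2^{-15}$ gives
\[
\Prob\bigl(\|x'-x\|_{(I)}\le1/8\bigr)\le e^{-c_2I},\qquad c_2=2^{-21}.
\]
The norm and the law of $x'$ are invariant under signed permutations of $\cT$. So the same bound holds for the ball of radius $1/8$ around any point in the support of $x'$. It follows that every ball of radius $1/16$ has probability at most $e^{-c_2I}$.

The set $\{f\in F:\|f\|_{(I)}\le2\}$ has a $1/32$-net with at most $129^k$ points. If $\operatorname{dist}(x',F)<1/32$, then $x'$ is within $1/16$ of a net point. This has probability at most $129^ke^{-c_2I}$, which is at most $1/8$ when $I\ge C_1k$ and $C_1$ is large. \qed

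\end{document}
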